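Claude

*Autonomous unpublished manuscript*

Research Article

# Universal Step Sizes for Multiplicative Runge-Kutta Discretizations of the Continuous OS-EM System

Every explicit Runge-Kutta method, applied multiplicatively to the continuous analog of ordered-subsets expectation-maximization (OS-EM), defines a reconstruction algorithm. We ask which of these algorithms converge with a step size independent of the scanner, the data, and the initial image. We consider consistent data with balanced subsets, and arbitrary positive data with one subset. We prove that all sufficiently small step sizes work if the weights are positive, or if they are nonnegative and a positively weighted stage has a larger abscissa than every other stage. Methods of every order therefore qualify. Conversely, one increase of the Kullback-Leibler Lyapunov function on a problem with a positive solution yields a consistent balanced problem, possibly with many subsets, on which the rescaled iterates cycle. Hence no step size works for a method with distinct abscissae and a negative weight. The exact ranges are $0<h<2$ for the midpoint method and $0<h\le(1+\sqrt{17})/4$ for the third-order method used by Tateishi et al.

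## 1. Introduction

The maximum-likelihood expectation-maximization (ML-EM) algorithm [1, 2] and its ordered-subsets version [3, 4] update each pixel by a multiplicative correction. Raising the correction to a power $h$ is a common way to speed them up [5]. For ML-EM, Iusem [6] proved global convergence for $0<h\le1$ and local convergence for $1<h<2$. Tateishi, Yamaguchi, Abou Al-Ola, and Yoshinaga [7] identified $h$ with the step size of the multiplicative Euler method for a continuous-time image reconstruction (CIR) system. For consistent data and balanced subsets, they found a Kullback-Leibler (KL) Lyapunov function common to all its subsystems. They also tried a third-order multiplicative Runge-Kutta (RK) method [8], which was the most robust iteration in their experiments. They gave no convergence theorem for it.

General RK theory covers few such methods. The Lyapunov function is convex in logarithmic coordinates, so strong stability preserving (SSP) methods inherit its decrease from Euler's method [9]. However, explicit SSP methods have order at most four, and they exclude the method of [7], the midpoint method, and the classical fourth-order method [10]. The closest analog of our convergence theorem is the theory of Dahlquist and Jeltsch [11], in which positive weights give contractivity under a step-size restriction. That theory requires an inner-product norm, and for explicit methods it also stops at order four. The midpoint method can fail to be contractive for arbitrarily small steps, even on convex gradient systems [12]. Relaxation methods [13] enforce the decrease of a convex function by evaluating it, which is impossible here because the function contains the unknown image.

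In this paper, we ask which multiplicative RK methods have a step size that works for all balanced consistent problems and all single-subset problems at once. We give a sufficient condition that is met by explicit methods of every order. It allows negative stage coefficients and zero weights. The proof rests on a dimension-free comparison between the EM updates of different stages.

We then prove a converse: any violation of the Lyapunov inequality of [7] can be completed to a cycle by adding subsets. This gives exact convergence ranges for the midpoint method and the method of [7]. It also classifies the methods with distinct abscissae whose largest abscissa has nonzero weight.

## 2. System Description

We write $|v|$ for the sum of the entries of a nonnegative vector and $\mathbf 1$ for an all-ones vector. The functions $\operatorname{Log}$ and $\operatorname{Exp}$ act entrywise, and
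$$\mathrm{KL}(\alpha,\beta)=\sum_\ell\Big(\alpha_\ell\log\frac{\alpha_\ell}{\beta_\ell}+\beta_\ell-\alpha_\ell\Big).$$

For $m=1,\dots,M$, the $m$th subset consists of a nonnegative matrix $A^m$ with $J$ columns and no zero row or column, together with a positive data vector $y^m$. Put $\lambda_j^m=(\sum_iA^m_{ij})^{-1}$. The CIR system switches between the equations
$$\frac{dx_j}{dt}=x_j\log\Big(\lambda_j^m\sum_iA^m_{ij}\frac{y_i^m}{(A^mx)_i}\Big).\tag{1}$$

We call a problem *admissible* if both of the following hold.

- The generalized subset balance [4] holds: $\lambda_j^m=\delta^m\lambda_j$ for some positive numbers $\delta^m,\lambda_j$.
- The functions $W^m(x)=\mathrm{KL}(y^m,A^mx)$ have a common minimizer $e$ over $x\ge0$.

This includes all balanced consistent problems and all problems with $M=1$. The minimizer need not be unique or positive.

Replacing $x_j,A^m_{ij},y^m$ by $x_j/\lambda_j,\lambda_j^mA^m_{ij},\delta^my^m$ makes every $A^m$ column stochastic, as we assume from now on. The Lyapunov function of [7] becomes
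$$V(x)=\mathrm{KL}(e,x).$$

When one subset is fixed, we omit $m$ and put $W^*=W(e)$. For $U\in R^J$ and $X=\operatorname{Exp}U$, define
$$\rho_i=\frac{y_i}{(AX)_i},\qquad r=A^\top\rho,\qquad f(U)=\operatorname{Log}r,\qquad T_j=X_jr_j .$$
Thus $T$ is the EM update of $X$, and $|T|=|y|$. The optimality conditions say that $e$ is fixed by this update, so $|e|=|y^m|$ for all $m$. A common rescaling of data and images lets us assume $|e|=1$, except when displaying counterexamples.

In the variable $u=\operatorname{Log}x$, equation (1) reads $du/dt=f(u)$. An explicit $s$-stage method has a strictly lower triangular matrix $a=(a_{kl})$, weights $b_k$ with sum 1, and abscissae $c_k=\sum_la_{kl}$. Its multiplicative step is $x^+=\operatorname{Exp}u^+$, where
$$U_k=u+h\sum_la_{kl}F_l,\qquad F_k=f(U_k),\qquad u^+=u+h\sum_kb_kF_k.\tag{2}$$
Iterating with subsets $m(0),m(1),\dots$ gives images $z(0),z(1),\dots$.

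A step size $h>0$ is *universal* for the method if $z(n)$ converges to a common minimizer for every admissible problem, every positive $z(0)$, and every switching sequence that uses each subset infinitely often.

Let $T_k$ denote the EM update at stage $k$, and put $t_k=\operatorname{Log}T_k=U_k+F_k$. Eliminating the $F_k$ from (2) gives
$$u^+=Ru+\sum_kw_kt_k,\qquad w^\top=hb^\top(I+ha)^{-1},\qquad R=1-\sum_kw_k.\tag{3}$$
Since $f(U+\gamma\mathbf 1)=f(U)-\gamma\mathbf 1$, multiplying $x$ by $\sigma>0$ leaves each $t_k$ unchanged and multiplies $x^+$ by $\sigma^R$. In particular, the rescaling step of [7] merely replaces the orbit $z(n)$ by $|e|z(n)/|z(n)|$.

## 3. Theoretical Results

We first work with one subset and use joint distributions on rays and pixels, following Csiszár and Tusnády [14]. For $U\in R^J$, put
$$q_{ij}(U)=A_{ij}X_j\rho_i,\qquad d(U)=\operatorname{Log}\rho-W^*\mathbf 1,\qquad D(U)=\langle y,d(U)\rangle .$$
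The array $q(U)$ has row sums $y$ and column sums $T$. We write $q_k=q(U_k)$ and $D_k=D(U_k)$. If $|x|=1$, then $D_1=W(x)-W^*\ge0$.

Let $Q$ be a probability array supported where $A_{ij}>0$, with row sums $\nu$ and column sums $\mu$. Define
$$\Gamma(Q)=\sum_{i,j}Q_{ij}\log\frac{Q_{ij}}{A_{ij}\mu_j}-W^*,\qquad \xi(Q,U)=\Gamma(Q)-\langle\nu,d(U)\rangle+\langle\mu,f(U)\rangle.\tag{4}$$

**Lemma 1.** *We have $\xi(Q,U)\ge0$, with equality if $Q_{ij}=\mu_jq_{ij}(U)/T_j$. For positive $x$ with $|x|=1$,*
$$\begin{aligned}\mathrm{KL}(Q,q(U))&=\xi(Q,U)+\mathrm{KL}(\mu,T)\\&=\Gamma(Q)+\mathrm{KL}(\mu,x)-\langle\mu,U-u\rangle-\langle\nu,d(U)\rangle.\end{aligned}\tag{5}$$
*If $\nu=y$, then $\Gamma(Q)\ge0$. Every minimizer $e$ of $W$ satisfies $\langle e,f(U)\rangle\ge D(U)$.*

*Proof.* The quantity $\xi$ is the divergence of $Q$ from the probability array $\mu_jq_{ij}/T_j=\mu_jA_{ij}\rho_i/r_j$. Expanding logarithms gives (5). If $\nu=y$, the log-sum inequality gives $\Gamma(Q)\ge W(\mu)-W^*\ge0$. Finally, the array $Q_{ij}=A_{ij}e_jy_i/(Ae)_i$ has $\nu=y$, $\mu=e$, and $\Gamma(Q)=0$. For this array, $\xi\ge0$ is the last assertion. □

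Convergence can now be reduced to two inequalities for normalized images.

**Proposition 2.** *Let $b\ge0$, $0\le R<1$, and $\kappa>0$. Suppose that for every subset with $|y|=1$ and every positive $x$ with $|x|=1$,*
$$|x^+|\le1,\qquad\sum_kb_kD_k\ge\kappa D_1.\tag{6}$$
*Then, with $\omega=\min\{h\kappa,1-R\}$, every positive $x$ and every minimizer $e$ of $W$ satisfy*
$$V(x^+)\le V(x)-\omega\,(W(x)-W^*).\tag{7}$$
*Moreover, $h$ is universal.*

*Proof.* Write $x=\sigma\hat x$ with $|\hat x|=1$, and let $F_k$ be the slopes computed from $\hat x$. Then
$$V(x^+)-V(x)=\sigma^R|\hat x^+|-\sigma+(1-R)\log\sigma-h\sum_kb_k\langle e,F_k\rangle .$$
By Lemma 1, (6), and $\sigma^R\le R\sigma+1-R$, this is at most
$$-(1-R)(\sigma-1-\log\sigma)-h\kappa\,(W(\hat x)-W^*).$$
Since $W(x)=W(\hat x)+\sigma-1-\log\sigma$, we obtain (7).

The rest is the usual argument for arbitrarily ordered Bregman projections [15]. By (7), the orbit is bounded and the gaps $W^{m(n)}(z(n))-\min W^{m(n)}$ are summable. Let $z(n_\ell)\to\bar x$, and let $S$ be the set of $m$ for which $\bar x$ minimizes $W^m$.

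Suppose that $S$ omits an index. Let $n'_\ell$ be the first $n\ge n_\ell$ with $m(n)\notin S$. Applying (7) with $e=\bar x$ to the intervening steps gives
$$\mathrm{KL}(\bar x,z(n'_\ell))\le\mathrm{KL}(\bar x,z(n_\ell))\to0,$$
so $z(n'_\ell)\to\bar x$. Along a subsequence, $m(n'_\ell)$ is a fixed $m\notin S$. The gaps tend to zero, so lower semicontinuity shows that $\bar x$ minimizes $W^m$, a contradiction.

Thus $\bar x$ is a common minimizer. The sequence $\mathrm{KL}(\bar x,z(n))$ is then nonincreasing and tends to zero along $n_\ell$, so $z(n)\to\bar x$. □

Put $\eta=h\max_k\sum_l|a_{kl}|$. The next lemma supplies the second inequality in (6), whatever the signs of the $a_{kl}$.

**Lemma 3.** *If $|x|=1$ and $\eta\le1/3$, then $D_k\ge D_1/2$ for all $k$.*

*Proof.* Choose $k$ minimizing $D_k$. Put
$$\Gamma=\Gamma(q_k)\ge0,\qquad K=\mathrm{KL}(T_k,x),\qquad\phi_l=\langle T_k,F_l\rangle,\qquad\Phi=\max_l|\phi_l|.$$
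Applying (5) to $Q=q_k$, at $U=u$ and at $U=U_k$, gives
$$D_1\le\Gamma+K,\qquad D_k=\Gamma+K-h(a\phi)_k\ge\Gamma+K-\eta\Phi.\tag{8}$$
From $\xi(q_k,U_l)\ge0$ we get $\phi_l\ge D_l-\Gamma\ge D_k-\Gamma$. Also,
$$\phi_l+h(a\phi)_l=\langle T_k,t_l-u\rangle=K-\mathrm{KL}(T_k,T_l)\le K .$$
Hence either $\Phi\le K/(1-\eta)$ or $\Phi\le\Gamma-D_k$. In the first case, (8) gives $D_k\ge\Gamma+K/2$. In the second, it gives $D_k\ge\Gamma+K/(1-\eta)$. Both bounds are at least $D_1/2$. □

When $b_k=0$, the coefficient $w_k$ can be negative for all small $h$. A very small entry of $T_k$ could then make $x^+$ very large. The next lemma controls this through the stage with the largest abscissa.

**Lemma 4.** *Suppose that $c_p>c_k$ for all $k\ne p$. Let $h$ be so small that $\eta\le1/16$ and $8\eta^2\le h(c_p-c_k)$ for all $k\ne p$. If $|x|=1$, then every probability vector $\mu$ satisfies*
$$\mathrm{KL}(\mu,T_l)\le2\,\mathrm{KL}(\mu,T_p)+\mathrm{KL}(\mu,x),\qquad l=1,\dots,s.\tag{9}$$

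*Proof.* Let $Q_{ij}=\mu_j(q_p)_{ij}/(T_p)_j$, and denote its row sums by $\nu$. Put $K=\mathrm{KL}(\mu,x)$ and $E_l=\mathrm{KL}(Q,q_l)$. Lemma 1 gives $E_l\ge\mathrm{KL}(\mu,T_l)$, with equality for $l=p$. Choose $k$ with $E_k=E:=\max_lE_l$. It suffices to prove $E\le2E_p+K$, so we may assume $k\ne p$.

Define a second array $Q'_{ij}=\nu_i(q_k)_{ij}/y_i$, with column sums $\mu'$. Put $E'_l=\mathrm{KL}(Q',q_l)$ and $\beta=\mathrm{KL}(\nu,y)$. Both arrays have row sums $\nu$, so the log-sum inequality gives
$$E_l\ge\beta,\qquad E'_l\ge\beta=E'_k .$$
Set
$$\gamma=\Gamma(Q')-\Gamma(Q),\qquad\zeta_l=\xi(Q',U_l)-\xi(Q,U_l),\qquad Z=\max_l|\zeta_l|.$$
By Lemma 1, $-E_l\le\zeta_l\le E'_l$. By (4), $\langle\mu'-\mu,F_l\rangle=\zeta_l-\gamma$. Subtracting (5) for the two arrays therefore yields
$$E'_l-E_l=\mathrm{KL}(\mu',x)-K+(1+hc_l)\gamma-h(a\zeta)_l.\tag{10}$$
Subtracting the case $l=k$ gives
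$$E'_l\le\beta+E_l-E+h(c_l-c_k)\gamma+2\eta Z.\tag{11}$$
It follows that $Z\le E+2\eta|\gamma|+2\eta Z$, and hence $Z\le2E+4\eta|\gamma|$. Taking $l=p$ in (11) and using $E'_p\ge\beta$, we find
$$E\le E_p+4\eta E+h(c_p-c_k)\gamma+8\eta^2|\gamma|.\tag{12}$$

If $\gamma\le0$, the last two terms have nonpositive sum, and $E\le2E_p$.

If $\gamma>0$, then (10) with $l=k$ gives
$$(1-\eta)\gamma\le K+\eta Z\le K+2\eta E+4\eta^2\gamma,$$
so $\gamma\le2K+4\eta E$. The last two terms of (12) total at most $3\eta\gamma$. Therefore
$$E\le E_p+(4\eta+12\eta^2)E+6\eta K\le E_p+E/2+K/2,$$
as required. □

We can now prove the general convergence theorem.

**Theorem 5.** *Suppose that an explicit RK method satisfies one of the following conditions.*

*(a) All weights are positive.*

*(b) All weights are nonnegative, and some stage $p$ has $b_p>0$ and $c_p>c_k$ for all $k\ne p$.*

*Then there is $h_0>0$, depending only on the coefficients of the method, such that every $h\in(0,h_0]$ is universal and satisfies (7) with $\omega=h/2$.*

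*Proof.* By (3), $w_k=hb_k+O(h^2)$ and $R=1-h+O(h^2)$. For small $h$ we thus have $0\le R\le1-h/2$, and Lemma 3 gives the second inequality of (6) with $\kappa=1/2$.

Let $|x|=1$ and $\mu=x^+/|x^+|$. By (3),
$$\log|x^+|=\langle\mu,u^+-\operatorname{Log}\mu\rangle=-R\,\mathrm{KL}(\mu,x)-\sum_kw_k\mathrm{KL}(\mu,T_k).$$
In case (a), this is nonpositive for small $h$. In case (b), put $w^-=\sum_k\max\{-w_k,0\}=O(h^2)$. For small $h$, Lemma 4 gives
$$\log|x^+|\le-(R-w^-)\,\mathrm{KL}(\mu,x)-(w_p-2w^-)\,\mathrm{KL}(\mu,T_p)\le0 .$$
Every smallness condition involves only $a$ and $b$. Proposition 2 completes the proof. □

Condition (b) removes the order barrier of the general theories.

**Corollary 6.** *For every $P\ge1$, there is an explicit RK method of order at least $P$ for which all sufficiently small step sizes are universal.*

*Proof.* Take the Radau quadrature with nodes $0<\gamma_1<\dots<\gamma_P=1$, whose weights are positive. Approximate the solution at each time $\gamma_ih$ to order $P$ by extrapolating Euler's method with $1,\dots,P$ substeps [16, Section II.9]. Apply the quadrature to the values of $f$ at these approximations. The result is an explicit RK method with local error $O(h^{P+1})$. Its auxiliary stages have weight zero and abscissae $\gamma_il/n<1$, where $0\le l<n\le P$. Hence (b) holds. □

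We next show that the decrease of $V$ is necessary for universality. The idea is that, up to scale, suitably chosen subsets can steer the iteration along any smooth path on which $V$ has negative derivative.

**Theorem 7.** *Fix an explicit RK method and $h>0$. Suppose that $V(x^+)>V(x)$ for some column-stochastic $A$, some positive $e$ and $x$, and $y=Ae$. Then there is a balanced consistent problem with a unique solution, which is positive, on which the rescaled cyclic iteration has a nonconstant periodic orbit. In particular, $h$ is not universal.*

*Proof.* We first remove the effect of scale. Append two pixels with $x_j=e_j=L$, each observed only by its own ray. They remain fixed and do not change $V$. For every positive $z$,
$$V(z)=V(|e|z/|z|)+\mathrm{KL}(|e|,|z|).$$
For $z=x$ and $z=x^+$, the last term tends to zero as $L\to\infty$. Thus, for large $L$, the strict increase survives rescaling. By continuity, it also survives replacing $A$ by the matrix with row blocks $(1-\varepsilon)A$ and $\varepsilon I$, with exact data and small $\varepsilon>0$. We may therefore assume that $J\ge3$, that $A$ is injective, and that $|e|=1$.

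Let $H=\mathbf 1^\perp$, with orthogonal projection $\Pi$. Up to a constant, the value of $V$ at the rescaled image is
$$\widetilde V(v)=\log|\operatorname{Exp}v|-\langle e,v\rangle,\qquad v=\Pi u.$$
On $H$, this function has positive definite Hessian and tends to infinity. Its minimizer is $v^*=\Pi\operatorname{Log}e$. We have $\widetilde V(\Pi u^+)>\widetilde V(\Pi u)$. Also $\Pi u\ne v^*$, since otherwise $\Pi u^+=v^*$.

The direction from $v^*$ and the value of $\widetilde V$ identify $H\setminus\{v^*\}$ smoothly with the product of a sphere and an interval. The sphere is connected because $\dim H\ge2$. Hence there is a smooth path $\gamma:[0,1]\to H$ from $\Pi u^+$ to $\Pi u$ such that
$$\langle\gamma',g(\gamma)\rangle>0,\qquad\text{where }g=-\nabla\widetilde V .$$

For $\phi\in H$ and small $\tau>0$, consider the subset with two rows $(\mathbf 1\pm\sqrt\tau\,\phi)^\top/2$ and exact data. It is column stochastic. For $|X|=1$, direct calculation gives
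$$r_j=1+\frac{\tau\,\langle\phi,e-X\rangle\,(\phi_j-\langle\phi,X\rangle)}{1-\tau\langle\phi,X\rangle^2}.$$
One RK step with this subset therefore acts on $H$ as $v\mapsto v+\tau\Psi(\tau,v,\phi)$, where $\Psi$ is smooth near $\tau=0$ and
$$\Psi(0,v,\phi)=h\langle\phi,g(v)\rangle\phi .$$

At every point of the path, the equation $\Psi(0,\gamma,\phi)=\gamma'$ has the solution $\phi=\gamma'/\sqrt{h\langle\gamma',g\rangle}$. The derivative with respect to $\phi$ there is $h(\langle\phi,g\rangle I+\phi g^\top)$, which is invertible because $\langle\phi,g\rangle>0$. By the implicit function theorem and compactness of the path, for all large $N$ the equations
$$\Psi\Big(\frac1N,\gamma\Big(\frac lN\Big),\phi^l\Big)=N\Big(\gamma\Big(\frac{l+1}N\Big)-\gamma\Big(\frac lN\Big)\Big),\qquad0\le l<N,$$
have solutions $\phi^l$ bounded independently of $l$ and $N$.

For large $N$, the corresponding subsets have positive entries. Used in order, they carry $\Pi u^+$ exactly to $\Pi u$. Placing $A$ before them gives the required problem, and injectivity of $A$ gives uniqueness of its solution. □

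## 4. Exact Step-Size Ranges

For particular methods, (6) can be verified up to the exact limit. We use the convex set
$$\mathcal C=\{v\in R^J:|\operatorname{Exp}v|\le1\}.$$
When $|x|=1$, it contains $u$ and every $t_k$. Part (b) below shows that it contains one further point.

**Lemma 8.** *(a) If $0\le\alpha\le1$ and $U+\alpha f(U')\in\mathcal C$, then $D(U)\ge\alpha D(U')$.*

*(b) If $|x|=1$ and $U_2=u+(h/2)F_1$, then*
$$v:=t_2+\frac2h(F_2-F_1)\in\mathcal C.\tag{13}$$

*Proof.* (a) Let $T$ be the EM update at $U$, and put $\Gamma=\Gamma(q(U))\ge0$. Lemma 1 gives $\langle T,f(U)\rangle=D(U)-\Gamma$ and $\langle T,f(U')\rangle\ge D(U')-\Gamma$. By the log-sum inequality,
$$0\le\langle T,\operatorname{Log}T-U-\alpha f(U')\rangle\le D(U)-\alpha D(U')-(1-\alpha)\Gamma .$$

(b) Let $\rho,r$ be evaluated at $x$, and let $r'$ be evaluated at $X=\operatorname{Exp}U_2$. Put $\pi_{ij}=A_{ij}x_j/(Ax)_i$ and $\sigma_i=(AX)_i/(Ax)_i$. Then
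$$\frac{r'_j}{r_j}=\sum_i\frac{A_{ij}\rho_i}{r_j}\,\sigma_i^{-1},\qquad\sigma_i=\sum_j\pi_{ij}r_j^{h/2}.$$
Both expressions are weighted averages. Applying Jensen's inequality to them, with exponents $1+2/h$ and $-2/h$ respectively, gives
$$|\operatorname{Exp}v|=\sum_jX_jr_j\Big(\frac{r'_j}{r_j}\Big)^{1+2/h}\le\sum_iy_i\sigma_i^{-2/h}\le\sum_{i,j}\frac{y_i\pi_{ij}}{r_j}=|x|=1.\qquad\square$$

The method of [7] is the multiplicative form of Kutta's third-order method:
$$U_2=u+\frac h2F_1,\qquad U_3=u-hF_1+2hF_2,\qquad u^+=u+\frac h6(F_1+4F_2+F_3).\tag{14}$$

**Theorem 9.** *A step size $h>0$ is universal for (14) if and only if*
$$h\le h^*:=\frac{1+\sqrt{17}}4=1.2807\ldots$$

*Proof.* Let $h\le h^*$ and $|x|=1$. The coefficients in (3) are
$$w_1=\frac{h(1-h+h^2)}6,\quad w_2=\frac{h(2-h)}3,\quad w_3=\frac h6,\quad R=1-h+\frac{h^2}2-\frac{h^3}6 .$$
All are positive, since $R$ decreases in $h$ and equals $1/16$ at $h=3/2$. Hence $u^+\in\mathcal C$. Also $U_2=(1-h/2)u+(h/2)t_1\in\mathcal C$, so $D_2\ge0$ by Lemma 8(a).

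Put $\theta=2h^2/(h+2)$. The condition $h\le h^*$ is exactly $\theta\le1$. Expanding (13) gives
$$U_3+h(h-1)F_1=(1-\theta)u+\theta v\in\mathcal C .$$
If $h\ge1$, then $0\le h(h-1)<1$, and Lemma 8(a) gives $D_3\ge h(h-1)D_1\ge0$. If $h<1$, put $\beta=h(1-h)$. Then $\theta+\beta\le h<1$ and
$$U_3=(1-\theta-\beta)u+\beta t_1+\theta v\in\mathcal C,$$
so again $D_3\ge0$. Proposition 2 applies with $\kappa=1/6$.

Now let $h>h^*$, and choose $0<\delta<h^2-h/2-1$. Consider $y=Ae$ with
$$A=\begin{pmatrix}1&1/2&0\\0&1/2&\varepsilon\\0&0&1-\varepsilon\end{pmatrix},\qquad e=\begin{pmatrix}1\\\varepsilon^{1+\delta}\\\varepsilon^{1+\delta}\end{pmatrix},\qquad x=\begin{pmatrix}1\\\varepsilon^{1+\delta+h/2}\\\varepsilon^\delta\end{pmatrix}.$$
We write $\asymp$ for entrywise equality up to factors bounded above and below by positive constants as $\varepsilon\to0$.

At the first stage, $\rho\asymp r\asymp(1,1,\varepsilon)$. At the second,
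$$X\asymp(1,\varepsilon^{1+\delta+h/2},\varepsilon^{\delta+h/2}),\qquad\rho\asymp r\asymp(1,\varepsilon^{-h/2},\varepsilon^{1-h/2}).$$
At the third stage, the second pixel is therefore of order $\varepsilon^{1+\delta+h/2-h^2}$, which tends to infinity. It dominates the first ray, so $r_1\to0$ at that stage. Thus $x_1^+\to0$ and $V(x^+)\to\infty$, whereas $V(x)\to0$. Theorem 7 applies. □

The midpoint method is given by $U_2=u+(h/2)F_1$ and $u^+=u+hF_2$. Its universal range is as large as the identity system permits.

**Theorem 10.** *A step size $h>0$ is universal for the midpoint method if and only if $h<2$.*

*Proof.* Here $R=1-h+h^2/2$. For $A=I$ we have $u^+-\operatorname{Log}e=R(u-\operatorname{Log}e)$. This excludes $h\ge2$, where $R\ge1$.

Let $h<2$ and $|x|=1$. Then $0<R<1$, and (13) gives the convex combination
$$u^+=\frac{2-h}{2+h}\,u+\frac{h(2-h)}2\,t_2+\frac{h^3}{2(h+2)}\,v\in\mathcal C .$$
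Since $U_2+(1-h/2)F_1=t_1$, Lemma 8(a) gives $D_2\ge(1-h/2)D_1$. Proposition 2 applies. □

For comparison, Proposition 2 recovers the classical range $0<h\le1$ for Euler's method. No larger Euler step is universal, by Theorem 7 with $A=(1)$, $e=1$, and small $x$.

## 5. Methods without a Universal Step Size

We finally show that the conditions on the weights and on the largest abscissa in Theorem 5 reflect real obstructions.

**Theorem 11.** *For an explicit RK method, the step size $h>0$ is not universal in either of the following cases.*

*(a) For some $c$, the total weight $B=\sum_{k:\,c_k=c}b_k$ is negative.*

*(b) Some stage $p$ has $w_p<0$ and $c_p>c_k$ for all $k\ne p$.*

*Proof.* By Theorem 7, it suffices to produce one increase of $V$. In both constructions, $y=Ae$. We fix a sufficiently large $L$ and then let $\varepsilon\to0$.

(a) Choose $\theta>0$ smaller than every nonzero $h|c_k-c|$. Take
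$$A=\begin{pmatrix}*&*&0&0\\\varepsilon^3&\varepsilon^2&*&0\\\varepsilon^3&\varepsilon^4&0&*\\\varepsilon^{2L}&0&\varepsilon^{3L+\theta-hc}&\varepsilon^{3L+\theta+hc}\end{pmatrix},\qquad e=\begin{pmatrix}1\\\varepsilon^L\\\varepsilon^L\\\varepsilon^L\end{pmatrix},\qquad x=\begin{pmatrix}\varepsilon^{3L}\\1\\\varepsilon^L\\\varepsilon^L\end{pmatrix},$$
where each $*$ makes its column sum equal to 1. Then $y\asymp(1,\varepsilon^3,\varepsilon^3,\varepsilon^{2L})$. Let $\chi_k$ be 1 if $c_k=c$ and 0 otherwise. We claim that
$$\operatorname{Exp}F_k\asymp(\varepsilon^{-\theta\chi_k},1,\varepsilon,\varepsilon^{-1}).\tag{15}$$
If (15) holds at all stages before $k$, then at stage $k$,
$$X\asymp(\varepsilon^{3L-h\theta(a\chi)_k},1,\varepsilon^{L+hc_k},\varepsilon^{L-hc_k}),\qquad\rho\asymp(1,\varepsilon,\varepsilon^{-1},\varepsilon^{-2L-\theta+h|c_k-c|}).$$
Multiplying by $A^\top$ proves (15) by induction. Consequently,
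$$V(x^+)-V(x)\ge-|x|-h\sum_kb_k\langle e,F_k\rangle=h|B|\theta\log(1/\varepsilon)+O(1)\to\infty .$$

(b) Choose $c<c_p$ with $c>c_k$ for all $k\ne p$ and $1+hc>0$. This is possible because $c_p\ge c_1=0$. Take
$$A=\begin{pmatrix}\varepsilon&1\\1-\varepsilon&0\end{pmatrix},\qquad e=(\varepsilon^L,1)^\top,\qquad x=(1,\varepsilon^{1+hc})^\top .$$
By induction over the stages, the entries of $X$ and $\rho_1$ are comparable to powers of $\varepsilon$ whose exponents do not depend on $L$. Indeed, $\rho_2=\varepsilon^L/X_1$ is then negligible compared with $\varepsilon\rho_1$, so $r\asymp(\varepsilon\rho_1,\rho_1)$.

At stage $k$ we thus have $X_2/X_1\asymp\varepsilon^{1+hc-hc_k}$, and
$$(T_k)_1\asymp\frac{\varepsilon X_1}{\varepsilon X_1+X_2}\asymp\frac1{1+\varepsilon^{h(c-c_k)}} .$$
By (3), $x_1^+\asymp\varepsilon^{hw_p(c_p-c)}$, a negative power of $\varepsilon$. Hence $V(x^+)$ grows at least like a power of $1/\varepsilon$, while $V(x)=O(\log(1/\varepsilon))$. □

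Theorems 5 and 11 together give the following classification.

**Corollary 12.** *Consider an explicit RK method with pairwise distinct abscissae, the largest of which has nonzero weight. If all weights are nonnegative, all sufficiently small step sizes are universal. Otherwise, no step size is universal.*

Two standard formulas illustrate Theorem 11. The fifth-order Dormand–Prince formula [16, Section II.5] has $b_5=-2187/6784$ at its only stage with abscissa $8/9$, so case (a) applies. The fifth-order Cash–Karp formula [17] has nonnegative weights. However, its unique largest abscissa is $c_5=1$, where $b_5=0$ and $w_5=-h^2b_6a_{65}<0$, so case (b) applies. Neither formula has a universal step size. This concerns fixed multiplicative steps, not adaptive solvers.

## 6. Concluding Remarks

For balanced consistent problems and single-subset problems, the convergence of the CIR system passes to explicit multiplicative RK methods of every order, with step sizes independent of the problem. Conversely, a step size at which the KL Lyapunov function can increase on a problem with a positive solution produces a cycle on some consistent problem. For the third-order method of [7], the boundary is exactly $(1+\sqrt{17})/4$. The stability observed there for step sizes up to 2.4 therefore depends on the particular problem.

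The results have three limitations. The cycles may need many subsets, so for a fixed $M$ the convergence ranges could be larger. Inconsistent data with several subsets are covered only when the subsets share a minimizer. Finally, we have not classified every method with repeated abscissae or with zero weight at its largest abscissa.

## References

[1] L. A. Shepp and Y. Vardi, "Maximum likelihood reconstruction for emission tomography," *IEEE Transactions on Medical Imaging*, vol. 1, pp. 113–122, 1982.

[2] Y. Vardi, L. A. Shepp, and L. Kaufman, "A statistical model for positron emission tomography," *Journal of the American Statistical Association*, vol. 80, pp. 8–20, 1985.

[3] H. M. Hudson and R. S. Larkin, "Accelerated image reconstruction using ordered subsets of projection data," *IEEE Transactions on Medical Imaging*, vol. 13, pp. 601–609, 1994.

[4] C. Byrne, "Block-iterative algorithms," *International Transactions in Operational Research*, vol. 16, pp. 427–463, 2009.

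[5] D. Hwang and G. L. Zeng, "Convergence study of an accelerated ML-EM algorithm using bigger step size," *Physics in Medicine and Biology*, vol. 51, pp. 237–252, 2006.

[6] A. N. Iusem, "Convergence analysis for a multiplicatively relaxed EM algorithm," *Mathematical Methods in the Applied Sciences*, vol. 14, pp. 573–593, 1991.

[7] K. Tateishi, Y. Yamaguchi, O. M. Abou Al-Ola, and T. Yoshinaga, "Continuous analog of accelerated OS-EM algorithm for computed tomography," *Mathematical Problems in Engineering*, vol. 2017, 2017.

[8] D. Aniszewska, "Multiplicative Runge-Kutta methods," *Nonlinear Dynamics*, vol. 50, pp. 265–272, 2007.

[9] C.-W. Shu and S. Osher, "Efficient implementation of essentially non-oscillatory shock-capturing schemes," *Journal of Computational Physics*, vol. 77, pp. 439–471, 1988.

[10] J. F. B. M. Kraaijevanger, "Contractivity of Runge-Kutta methods," *BIT*, vol. 31, pp. 482–528, 1991.

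[11] G. Dahlquist and R. Jeltsch, "Generalized disks of contractivity for explicit and implicit Runge-Kutta methods," technical report, Royal Institute of Technology, Stockholm, 1979.

[12] J. M. Sanz-Serna and K. C. Zygalakis, "Contractivity of Runge-Kutta methods for convex gradient systems," *SIAM Journal on Numerical Analysis*, vol. 58, 2020, arXiv:1909.09971.

[13] H. Ranocha, M. Sayyari, L. Dalcin, M. Parsani, and D. I. Ketcheson, "Relaxation Runge-Kutta methods: fully discrete explicit entropy-stable schemes for the compressible Euler and Navier-Stokes equations," *SIAM Journal on Scientific Computing*, vol. 42, 2020, arXiv:1905.09129.

[14] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics and Decisions*, supplement 1, pp. 205–237, 1984.

[15] H. H. Bauschke and J. M. Borwein, "Legendre functions and the method of random Bregman projections," *Journal of Convex Analysis*, vol. 4, pp. 27–67, 1997.

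[16] E. Hairer, S. P. Nørsett, and G. Wanner, *Solving Ordinary Differential Equations I: Nonstiff Problems*, 2nd edition, Springer, Berlin, 1993.

[17] J. R. Cash and A. H. Karp, "A variable order Runge-Kutta method for initial value problems with rapidly varying right-hand sides," *ACM Transactions on Mathematical Software*, vol. 16, pp. 201–222, 1990.
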